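# A SLOPE THRESHOLD FOR THE REGULARITY OF MINIMIZERS OF NONCONVEX, NONCOERCIVE ISOTROPIC MULTIPLE INTEGRALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study bounded scalar $W^{1,1}$ local minimizers of $\int f(u,|\nabla u|)\,dx$ in any dimension. The integrand is nonnegative, locally bounded and only Borel measurable in $u$. In the second variable it is continuous and obeys a one-sided bound on second differences. It may be nonconvex and of linear growth, and no ellipticity is assumed.

We show that the limitation on the mean slope which governs solvability in dimension one is a regularity criterion in every dimension. If the chords of a minimizer of controlled action satisfy it at a subcritical energy level, up to a small error, then a pointwise DuBois-Reymond inequality holds. It follows that Cellina's growth condition, taken locally uniformly in $u$, implies local Lipschitz continuity. For convex nondecreasing integrands this condition is also necessary, if bounded potentials are allowed. We also obtain Modica's inequality, and an existence theorem below the threshold for convex, lower semicontinuous integrands with two constant boundary values.

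## 1. Introduction

This paper concerns the scalar autonomous functional

$$F(u):=\int_\Omega f(u(x),|\nabla u(x)|)\,dx,\qquad \Omega\subset\mathbb R^n,\quad \alpha\le u\le\beta,$$

where $f:[\alpha,\beta]\times[0,+\infty)\to[0,+\infty)$ may be discontinuous in the first variable, and nonconvex and of linear growth in the second. Adding a constant does not change the minimizers, so one may think that $\inf f=0$.

For $n=1$ the theory rests on the DuBois-Reymond condition, which says that the energy $zf_z-f$ is constant along minimizers. It gives Lipschitz continuity for superlinear integrands without regularity in the state variable [2], [11], [13], and also under Cellina's weaker growth condition [8]. We use the following uniform version of that condition, where $f^{**}_-$ is the left derivative of the convex envelope of $f(s,\cdot)$:

$$\lim_{z\to+\infty}\ \operatorname*{ess\,sup}_{s\in[\alpha,\beta]}\ \big(f^{**}(s,z)-zf^{**}_-(s,z)\big)=-\infty. \tag{1}$$

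Marcelli [18] described what happens without any growth condition. There is a critical energy $k^*$, possibly finite, and each level $k\in(0,k^*)$ determines a slope $\gamma_k(s)$. Under the hypotheses of [18, Theorem 12], and leaving aside the extreme levels, the convexified monotone problem on $[a,b]$ with endpoint values $\alpha,\beta$ is solvable exactly when

$$\int_\alpha^\beta\frac{ds}{\gamma_k(s)}\le b-a\qquad\text{for some level }k. \tag{2}$$

For $n\ge2$ the energy is not constant, and the results known to us fall into two groups.

The first group allows special discontinuities in $u$, for elliptic integrands. Lipschitz continuity for the two-phase Bernoulli functional is due to Alt, Caffarelli and Friedman [1], and for its $p$-Laplace version to Dipierro and Karakhanyan [15]; see also [20]. For $\int|\nabla u^+|^p+|\nabla u^-|^q$ the question was raised in [12] and recently answered in [21].

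The second group allows slow growth, for smooth elliptic integrands depending only on the gradient; see [16] for recent interior estimates. For radial integrands of this kind, Cellina and Staicu [9] and Beck, Bulíček and Maringová [4] characterized the solvability of all smooth Dirichlet problems. The condition found in [4] is equivalent to (1). When (1) fails, minimizers can have unbounded gradient in the interior, as De Filippis [14] showed for $f=(1+z^p)^{1/p}$, $p>2$.

We treat both difficulties together, without convexity or ellipticity. Apart from local boundedness and continuity in $z$, we assume only a one-sided condition, (H2) below, modelled on $z^2f_{zz}\le\Lambda(1+f)$.

Our main result, Theorem 9, shows that (2) keeps its role in every dimension. Let $0<k_0<k_1<k^*$. Suppose that a local minimizer in $B_R$ satisfies a bound on its one-dimensional action and

$$\int_{u(y)}^{u(x)}\frac{ds}{\gamma_{k_0}(s)}\le|x-y|+\varepsilon R\qquad\text{for a.e. }x,y\in B_R.$$

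If $\varepsilon$ is small, then $|\nabla u|\le\gamma_{k_1}(u)$ in $B_{R/2}$. No flatness of $u$ is required, and the levels may be arbitrarily close to $k^*$. The constant $\varepsilon$ depends on $f$ only through the constants in (H2).

For example, let $f(s,z)=a(s)h(z)+b(s)$, where $a,b\ge0$ are bounded Borel functions, $\inf a>0$, and $h\ge0$ is continuous and satisfies (H2). Let $\ell$ be the intercept of the asymptote of $h^{**}$, with $\ell=-\infty$ if there is none.

- If $\ell=-\infty$, all bounded local minimizers are locally Lipschitz continuous, even when $h$ has linear growth.
- If $\ell$ is finite and $\operatorname{ess\,sup}(a\ell+b)<\inf f$, there is a threshold $\xi^*>0$ such that every local minimizer with $\operatorname{osc}_{B_R}u\le\xi^*R$ is Lipschitz continuous in $B_{R/2}$. The smallness condition cannot be dropped.

For general $f$, condition (1) is sufficient for Lipschitz continuity, and necessary in the sense of Theorem 11. Corollary 10 extends to minimizers of these functionals the inequality proved for smooth equations by Modica [19] and by Caffarelli, Garofalo and Segala [6]. Theorem 12 shows that (2), with an explicit correction for the curvature of the boundary, gives existence of a minimizer with boundary values $\alpha$ and $\beta$.

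The proof does not use the Euler-Lagrange equation, which need not make sense. After a change of the dependent variable, the desired bound says that a function $v$ is 1-Lipschitz. We prove that the smallest 1-Lipschitz majorant of $v$ is subharmonic where it lies above $v$. Its gradient then acts as a calibration, and this allows us to halve the gap between the two functions repeatedly.

Several ingredients are classical: Weierstrass fields, De Giorgi's truncation method, and Calabi's use of support functions [7]. Chords were compared with one-dimensional solutions of smooth equations by Andrews and Xiong [3]. The passage from an approximate inequality to an exact one is in the spirit of Caffarelli's $\varepsilon$-monotonicity [5].

Section 2 introduces the one-dimensional profiles, and Section 3 studies the Lipschitz envelope. The main theorem is proved in Section 4 and its consequences in Section 5. Section 6 contains the existence theorem and some examples. The lemmas are proved in Section 7.

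## 2. One-dimensional profiles

We use the following hypotheses.

**(H1)** $f\ge0$ is Borel measurable and bounded on bounded sets, and $f(s,\cdot)$ is continuous for every $s$.

**(H2)** There are $\Lambda\ge2$ and $\vartheta\in(0,1]$ such that, for all $s$, $z$ and $0\le t\le1/2$,

$$f(s,(1+t)z)+f(s,(1-t)z)-2f(s,z)\le\Lambda\,(1+f(s,z))\,t^{1+\vartheta}.$$

Hypothesis (H1) is always in force. Hypothesis (H2) is assumed in Sections 4 and 5, and elsewhere only when stated. It is preserved by finite sums, finite minima and multiplication by bounded nonnegative functions of $s$. It allows affine pieces and concave corners, but excludes convex corners at $z>0$ and exponential growth.

A *local minimizer* in an open set $\Omega$ is a function $u\in W^{1,1}_{\rm loc}(\Omega;[\alpha,\beta])$ with $f(u,|\nabla u|)\in L^1_{\rm loc}$ such that

$$\int_{\{u\ne\tilde u\}}f(u,|\nabla u|)\le\int_{\{u\ne\tilde u\}}f(\tilde u,|\nabla\tilde u|)$$

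whenever $\tilde u\in W^{1,1}_{\rm loc}(\Omega;[\alpha,\beta])$ equals $u$ outside a compact subset of $\Omega$. Bounded unconstrained local minimizers are included. We write $u^*(x):=\lim_{r\to0}\operatorname{ess\,sup}_{B_r(x)}u$. This function is upper semicontinuous, and $u\le u^*$ a.e.

Put $f^\infty(s):=\liminf_{z\to\infty}f(s,z)/z$ and

$$\lambda(s):=\inf_{z>0}\big(f(s,z)-zf^\infty(s)\big),\qquad k^*:=-\operatorname*{ess\,sup}_{s\in[\alpha,\beta]}\lambda(s).$$

Thus $\lambda(s)$ is the intercept of the asymptote of $f^{**}(s,\cdot)$, or $-\infty$, and $k^*=-c_0$ in the notation of [18]. *We assume that $k^*>0$.*

If $N\subset\mathbb R$ is a null set, the gradient of a Sobolev function vanishes a.e. on the preimage of $N$. So we may replace $f$ by $f(s,0)+z^2$ on a Borel null set of values $s$ without changing $F$. We may therefore assume that $\lambda\le-k^*$ everywhere. We also set $f(s,z):=z^2$ for $s\notin[\alpha,\beta]$.

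For $k>0$ let

$$P_k(s):=\inf_{z>0}\frac{f(s,z)+k}{z},\qquad\text{so that}\qquad f(s,z)+k\ge P_k(s)z\quad\text{for all }z\ge0. \tag{3}$$

If $k<k^*$, then $P_k<f^\infty$, and the infimum is attained on a compact subset of $(0,+\infty)$. In particular $P_k>0$, and by monotonicity this holds for all $k>0$.

For $k<k^*$ let $\gamma_k(s)$ be the largest minimum point. It is a Borel function of $s$, equal to $\gamma^-(s,-k)$ in [18]. Define

$$w_k:=\frac1{\gamma_k},\qquad p_k:=P_k\gamma_k=f(\cdot,\gamma_k)+k\ge k,\qquad T_k(s):=\int_\alpha^sw_k,\qquad S_k(s):=\int_\alpha^sP_k.$$

Here $T_k$ is the travel time and $S_k$ is the action. Since $kw_k\le P_k\le f(\cdot,1)+k$, both are Lipschitz continuous increasing bijections of $\mathbb R$. The *profile* of energy $k$ is $\Gamma_k:=T_k^{-1}$. We do not assume that $\gamma_k$ is bounded.

**Lemma 1.** *Let $0<k<k'<k^*$.*

i) *We have $(k'-k)w_{k'}\le P_{k'}-P_k\le(k'-k)w_k$, and*

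$$f(s,z)+k-P_k(s)z\ge(k'-k)\,\big(w_{k'}(s)z-1\big)^+. \tag{4}$$

ii) *Let $\phi$ be Lipschitz continuous on a bounded open set. For a.e. $\tau\in\mathbb R$, the function $\psi=\Gamma_k(\phi-\tau)$ belongs to $W^{1,1}$, and $\nabla\psi=\gamma_k(\psi)\nabla\phi$.*

iii) *If* (H2) *holds, $k\ge1$ and $|t-1|\le1/2$, then*

$$f(s,t\gamma_k(s))+k\le p_k(s)\big(t+\Lambda|t-1|^{1+\vartheta}\big). \tag{5}$$

The next lemma will show that a chord on which two profiles nearly agree is short.

**Lemma 2.** *Assume* (H2). *Let $1\le k<k'\le2$, $k'<k^*$ and $a\le b$. Then*

$$\Big(\int_a^bw_k\Big)^{1+\vartheta}\le\frac{16\Lambda}{k'-k}\Big(\int_a^bP_k\Big)\Big(\int_a^b(w_k-w_{k'})\Big)^{\vartheta}.$$

## 3. The Lipschitz envelope of a minimizer

We first record a form of De Giorgi's lemma.

**Lemma 3.** *Let $W(\tau)=\int Y_\tau\,dx$ be finite and nonincreasing for $\tau\ge\tau_0$. Suppose that, for a.e. $\tau$, the function $Y_\tau\ge0$ belongs to $W^{1,1}(\mathbb R^n)$ and*

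$$\int_{\{Y_\tau>0\}}(1+|\nabla Y_\tau|)\le-KW'(\tau).$$

*Then $W(\tau)=0$ for $\tau\ge\tau_0+C_nK\,W(\tau_0)^{1/(n+1)}$.*

Minimizers are not known in advance to be continuous. The following density estimate is a sufficient substitute.

**Lemma 4.** *There is $\varepsilon_1=\varepsilon_1(n)>0$ with the following property. If $u$ is a local minimizer near $y$ and $s_0<u^*(y)$, then $|\{u>s_0\}\cap B_r(y)|>\varepsilon_1r^n$ for some arbitrarily small radii $r$.*

In the rest of this section, $u$ is defined in a neighborhood of a compact set $D$ and is a local minimizer in an open set $\Omega\subset D$. Fix $k\in(0,k^*)$ and put

$$v:=T_k(u),\qquad\bar v(y):=\max_{x\in D}\big(v^*(x)-|x-y|\big),\qquad U:=\bar v-v.$$

The function $\bar v$ is 1-Lipschitz, and $\bar v\ge v^*$ on $D$. We call a point $x$ attaining the maximum a *source* of $y$.

Let $\Omega_0\subset\Omega$ be open and put $O:=\{y\in\Omega_0:\bar v(y)>v^*(y)\}$, which is an open set. We assume that

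$$\text{all sources of points of }O\text{ lie in }\Omega. \tag{6}$$

**Theorem 5.** *The function $\bar v$ is subharmonic in $O$, and $|\nabla\bar v|=1$ a.e. in $O$.*

*Proof.* Let $y_0\in O$ and let $x_0$ be a source of $y_0$. Then $x_0\ne y_0$, and the cone $v^*(x_0)-|x_0-\cdot|$ touches $\bar v$ from below at $y_0$. This proves the second assertion.

A continuous function that is subharmonic in the viscosity sense is subharmonic. So suppose that a smooth function $\zeta$ satisfies $\zeta\ge\bar v$ on a small closed ball $B$ centered at $y_0$, with equality only at $y_0$, and that $\Delta\zeta(y_0)<0$. We derive a contradiction.

Comparison with the cone shows that $\xi:=\nabla\zeta(y_0)$ is a unit vector and that $\zeta_{\xi\xi}(y_0)\ge0$. Hence $\operatorname{div}(\nabla\zeta/|\nabla\zeta|)<0$ at $y_0$. Put

$$N:=\{y\in B:\zeta(y)\le\zeta(y_0)\},\qquad d:=\operatorname{dist}(\cdot,N),\qquad\chi:=\bar v(y_0)+d.$$

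There are $\delta>0$ and a smaller open ball $B'$ centered at $y_0$ such that $d$ is smooth, with $\Delta d\le-\delta$, in $B'\setminus N$.

If $x\in D$ and $y$ is a point of $N$ nearest to $x$, then

$$v^*(x)\le\bar v(y)+|x-y|\le\zeta(y)+d(x)\le\chi(x).$$

Equality forces $y=y_0$ and forces $x$ to be a source of $y_0$. Conversely, equality holds at every source of $y_0$. Thus $K:=\{x\in D:v^*=\chi\}$ is a nonempty compact subset of $\Omega\setminus N$, and $y_0$ is the only point of $N$ nearest to a point of $K$. Choose an open set $V\supset K$, with $\overline V\subset\Omega\setminus N$, whose points have all their nearest points in $B'$.

Given $x\in V$, take $y_1\in B'\setminus N$ on a shortest segment from $x$ to $N$. The smooth function $d(\cdot-x+y_1)+|x-y_1|$ touches $d$ from above at $x$. Therefore $\Delta\chi\le-\delta$ in $V$ in the viscosity sense, and hence in the sense of distributions. Moreover $|\nabla\chi|=1$ a.e. in $V$.

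For small $\tau>0$, the set $G:=\{x\in V:v>\chi-\tau\}$ has positive measure and lies, up to a null set, in a compact subset of $V$. Choose $\tau$ so that Lemma 1 ii) applies to $\psi:=\Gamma_k(\chi-\tau)$ and $\psi>\alpha$. Put $Y:=(S_k(u)-S_k(\psi))^+$ in $V$. By (3) and the definition of $\gamma_k$,

$$f(u,|\nabla u|)+k\ge\nabla\chi\cdot\nabla S_k(u),\qquad f(\psi,|\nabla\psi|)+k=\nabla\chi\cdot\nabla S_k(\psi).$$

Comparing $u$ with $\min\{u,\psi\}$ in $V$, we obtain

$$0\ge\int_V\nabla\chi\cdot\nabla Y\ge\delta\int_VY>0,$$

a contradiction. □

Lemma 4 allows us to enlarge the class of test functions.

**Lemma 6.** *We have $|\nabla\bar v|=1$ a.e. in $\Omega_0\cap\{U>0\}$. Moreover, let $Y\in W^{1,1}$ be nonnegative, with compact support in $\Omega_0$, and vanish a.e. on $\{U\le t\}$ for some $t>0$. Then*

$$\int\nabla\bar v\cdot\nabla Y\le0. \tag{7}$$

Let now $\Psi\ge0$ be Lipschitz continuous. For $\tau>0$ put, in $\Omega$,

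$$\phi:=\bar v-\Psi,\quad\psi_\tau:=\Gamma_k(\phi-\tau),\quad G_\tau:=\{U>\Psi+\tau\},\quad Y_\tau:=\big(S_k(\psi_\tau)-S_k(u)\big)^+. \tag{8}$$

Then $G_\tau=\{\psi_\tau>u\}=\{Y_\tau>0\}$ and $\psi_\tau\le\beta$. By Fubini's theorem, $W(\tau):=\int Y_\tau$ is absolutely continuous and

$$-W'(\tau)=\int_{G_\tau}p_k(\psi_\tau)\qquad\text{for a.e. }\tau. \tag{9}$$

**Corollary 7.** *Suppose that each $G_\tau$ lies, up to a null set, in a compact subset of $\Omega_0$. Then, for a.e. $\tau>0$,*

$$\int_{G_\tau}\big[f(u,|\nabla u|)+k-P_k(u)|\nabla u|\big]\le\int_{G_\tau}\big[f(\psi_\tau,|\nabla\psi_\tau|)+k-p_k(\psi_\tau)\nabla\bar v\cdot\nabla\phi\big]. \tag{10}$$

*If $\Psi=0$, the right-hand side vanishes.*

*Proof.* Comparison with $\max\{u,\psi_\tau\}$ gives

$$\int_{G_\tau}f(u,|\nabla u|)\le\int_{G_\tau}f(\psi_\tau,|\nabla\psi_\tau|). \tag{11}$$

Inequality (7), with $Y=Y_\tau$, gives

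$$\int_{G_\tau}p_k(\psi_\tau)\nabla\bar v\cdot\nabla\phi\le\int_{G_\tau}P_k(u)|\nabla u|.$$

Together these prove (10). The last assertion follows from $|\nabla\bar v|=1$ a.e. in $G_\tau$. □

## 4. The DuBois-Reymond inequality

We measure the failure of (2) along the chords of $u$ by

$$\mathcal D(k,r):=\operatorname*{ess\,sup}_{x,y\in B_r}\big(T_k(u(x))-T_k(u(y))-|x-y|\big)^+.$$

This quantity is nonincreasing in $k$ and nondecreasing in $r$. The main step shows that it can be halved by a small increase of the level and a small decrease of the radius. Let $J$ be the least integer with $J\ge1+2(n+2)/\vartheta$.

**Proposition 8.** *For every $A\ge1$ there is $M_0=M_0(n,\vartheta,\Lambda,A)>0$ with the following property. Let $u$ be a local minimizer in $B_\rho$, $1/2\le\rho\le1$, and let $\int_\alpha^\beta P_1\le A$. Let $0<M\le M_0$ and $\delta:=M^{\vartheta/8}$. If $k\ge1$, $k+J\delta<\min\{2,k^*\}$ and $\mathcal D(k,\rho)\le M$, then*

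$$\mathcal D\big(k+J\delta,\ \rho-(2J+2)\delta\big)\le M/2.$$

*Proof.* Constants $C$ depend only on $n,\vartheta,\Lambda,A$. For $j=1,\dots,J$ put

$$\kappa_j:=k+j\delta,\qquad r_j:=\rho-(2j+1)\delta,\qquad t_j:=\frac{jM}{4J}.$$

We use Section 3 with $D=\overline B_{\rho-\delta}$, $\Omega=B_{\rho-\delta}$ and $\Omega_0=B_{\rho-2\delta}$. Let $v_j,\bar v_j,U_j$ be the functions corresponding to the level $\kappa_j$. Since $w_\kappa$ is nonincreasing in $\kappa$,

$$0\le U_{j+1}\le U_j\le M\qquad\text{a.e. in }D.$$

Also $P_\kappa\le2P_1$ for $\kappa\le2$, so $\int_\alpha^\beta P_\kappa\le2A$. We shall prove that the quantities

$$V_j:=\sup_{b\in\mathbb R}\ \big|\{x\in B_{r_j}:\ v_j\le b<\bar v_j-t_j\}\big|$$

decrease rapidly with $j$.

*Step 1: steep chords are short.* We claim that, for $x,y\in D$,

$$v_j^*(x)-v_j^*(y)\ge|x-y|\quad\Longrightarrow\quad v_j^*(x)-v_j^*(y)<\delta. \tag{12}$$

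Put $a=u^*(y)$ and $b=u^*(x)$. Then $\int_a^bw_k\le|x-y|+M$, while $\int_a^bw_{k+\delta}\ge|x-y|$. Lemma 2 gives

$$\Big(\int_a^bw_k\Big)^{1+\vartheta}\le CM^\vartheta/\delta=C\delta^7.$$

This proves (12) if $M_0$ is small. In particular every source of $y\in D$ is at distance less than $\delta$ from $y$, so (6) holds at each level $\kappa_j$.

*Step 2: an energy estimate.* Choose $\Psi\ge0$ with $\Psi=0$ in $B_{r_j-\delta}$, $\Psi=M$ outside $B_{r_j}$, and $|\nabla\Psi|\le M/\delta\le1/2$. We use the notation (8) at the level $\kappa_j$, and write $W_j$ for $W$. Up to a null set, $G_\tau\subset B_{r_j}$.

On $G_\tau$ the vector $\nabla\bar v_j$ has unit length. Hence

$$\big||\nabla\phi|-1\big|\le|\nabla\Psi|,\qquad|\nabla\phi|-\nabla\bar v_j\cdot\nabla\phi\le|\nabla\Psi|^2.$$

We bound the left-hand side of (10) by (4), and the right-hand side by (5) and (9). For a.e. $\tau>0$ we obtain

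$$\delta\int_{G_\tau}(|\nabla v_{j+1}|-1)^+\le-(1+\Lambda)\Big(\frac M\delta\Big)^{1+\vartheta}W_j'(\tau). \tag{13}$$

Moreover,

$$W_j(t_j)=\int_\alpha^\beta P_{\kappa_j}(s)\,\big|\{u<s<\psi_{t_j}\}\big|\,ds\le2AV_j. \tag{14}$$

For $\tau<t_{j+1}$, the set $G_\tau$ contains $E_j:=B_{r_j-\delta}\cap\{U_{j+1}>t_{j+1}\}$. Averaging (13) over $(t_j,t_{j+1})$, we find

$$\int_{E_j}(|\nabla v_{j+1}|-1)^+\le CM^\vartheta\delta^{-3}V_j=C\delta^5V_j. \tag{15}$$

*Step 3: integration along the rays of the envelope.* We claim that

$$V_{j+1}\le\int_{E_j}(|\nabla v_{j+1}|-1)^+. \tag{16}$$

In this step we omit the index $j+1$ from $v,\bar v,U,t,r$. We first construct a cutoff function that is nondecreasing along the rays. Put

$$\Theta(y):=\bar v(y)-\min_{y'\in\overline B_r}\big(\bar v(y')+|y-y'|\big).$$

Then $\Theta\le0$, with equality on $B_r$. The minimum is a 1-Lipschitz function of $y$. Therefore $\nabla\bar v\cdot\nabla\Theta\ge0$ a.e. where $|\nabla\bar v|=1$.

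Suppose that $y\in D$ and $\Theta(y)=0$. Let $y'$ attain the minimum and let $x$ be a source of $y$. Then

$$v^*(x)-v^*(y')\ge v^*(x)-\bar v(y')=|x-y|+|y-y'|\ge|x-y'|.$$

By (12), $|y-y'|<\delta$. Thus $\Theta<0$ on the compact set $D\setminus B_{r+\delta}$. For large $m$, the function $\eta:=(1+m\Theta)^+$, considered on $D$, has compact support in $B_{r+\delta}=B_{r_j-\delta}$. It equals $1$ on $B_r$.

Given $b\in\mathbb R$, put $Z:=(\bar v-t-\max\{v,b\})^+$, which vanishes where $U\le t$. Apply (7) to $Y=\eta Z$. The term $Z\,\nabla\bar v\cdot\nabla\eta$ is nonnegative, so

$$\int_{\{Z>0\}}\eta\,\big(1-\nabla\bar v\cdot\nabla\max\{v,b\}\big)\le0.$$

The integrand equals $\eta$ where $v\le b$, and is at least $-\eta(|\nabla v|-1)^+$ elsewhere. This proves (16).

*Step 4: conclusion.* For small $M_0$, inequalities (15) and (16) give $V_{j+1}\le\delta^4V_j=M^{\vartheta/2}V_j$. By (14) and the choice of $J$,

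$$W_J(t_J)\le CM^{n+2}.$$

Consider the construction of Step 2 for $j=J$. By (3), (11) and (5),

$$\int_{G_\tau}|\nabla S_{\kappa_J}(u)|\le\int_{G_\tau}\big(f(\psi_\tau,|\nabla\psi_\tau|)+\kappa_J\big)\le\Big(\frac32+\Lambda\Big)\int_{G_\tau}p_{\kappa_J}(\psi_\tau).$$

Also $p_{\kappa_J}\ge1$ and $|\nabla S_{\kappa_J}(\psi_\tau)|\le\frac32p_{\kappa_J}(\psi_\tau)$. In view of (9), Lemma 3 applies with $K=4+\Lambda$. Hence $W_J$ vanishes at $t_J+CM^{(n+2)/(n+1)}$, which is at most $M/2$ if $M_0$ is small. This means that $U_J\le M/2$ a.e. in $B_{r_J-\delta}$, and the assertion follows. □

We can now prove the main result.

**Theorem 9.** *Assume* (H1) *and* (H2). *Let $0<k_0<k_1<k^*$ and $A\ge1$. There is $\varepsilon\in(0,1)$, depending only on $n$, $\vartheta$, $A$, $k_1/k_0$ and $\Lambda\max\{1,1/k_0\}$, with the following property. If $u$ is a local minimizer in $B_R$ and*

$$\operatorname*{osc}_{B_R}S_{k_0}(u)\le Ak_0R,\qquad\mathcal D(k_0,R)\le\varepsilon R, \tag{17}$$

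*then $T_{k_1}(u)$ is 1-Lipschitz in $B_{R/2}$. In particular $u$ is continuous there, and*

$$\mathrm{(DBR)}\qquad|\nabla u|\le\gamma_{k_1}(u)\quad\text{a.e. in }B_{R/2}.$$

*Proof.* We may assume that $k_1\le2k_0$, and that $\alpha,\beta$ are the essential infimum and supremum of $u$. Replace $u(x)$ by $u(Rx)$ and $f(s,z)$ by $f(s,z/R)/k_0$. Then $R=k_0=1$ and $\int_\alpha^\beta P_1\le A$. Hypothesis (H2) holds with the constant $\Lambda\max\{1,1/k_0\}$ of the statement.

Put $M_i:=2^{-i}\varepsilon$. Choose $\varepsilon\le M_0$ so small that

$$(2J+2)\sum_{i\ge0}M_i^{\vartheta/8}<\min\{k_1-1,\ 1/2\}.$$

Proposition 8 can then be applied successively with $M=M_i$, since the levels stay below $k_1$ and the radii stay above $1/2$. Hence $\mathcal D(k_1,1/2)\le M_i$ for every $i$. So $T_{k_1}(u)$ is 1-Lipschitz in $B_{1/2}$, and (DBR) follows from the chain rule. □

*Remark 1.* If $f(s,\cdot)$ is convex, then (H2) makes it differentiable for $z>0$. In that case (DBR) reads

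$$|\nabla u|\,f_z(u,|\nabla u|)-f(u,|\nabla u|)\le k_1.$$

*Remark 2.* If $\gamma_{k_0}$ is essentially bounded, the first condition in (17) follows from the second, with $A=3\operatorname{ess\,sup}p_{k_0}/k_0$. Indeed $P_{k_0}=p_{k_0}w_{k_0}$ and $\operatorname{osc}_{B_R}T_{k_0}(u)\le3R$.

Suppose now that every $\gamma_k$, $k<k^*$, is essentially bounded, and let $\mathcal D$ refer to balls centered at $x_0$. Then $u$ satisfies (DBR) near $x_0$ at some subcritical level *if and only if* $\liminf_{R\to0}\mathcal D(k,R)/R=0$ for some $k<k^*$.

## 5. Necessary and sufficient conditions for Lipschitz continuity

The hypotheses of Theorem 9 can be checked from the oscillation alone.

**Corollary 10.** *Assume* (H1), (H2) *and $k^*>0$.*

i) *For every $k\in(0,k^*)$ there is $\xi^*>0$ such that every local minimizer in $B_R$ with $\operatorname{osc}_{B_R}u\le\xi^*R$ satisfies $|\nabla u|\le\gamma_k(u)$ a.e. in $B_{R/2}$.*

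ii) *If $k^*=+\infty$, every local minimizer in $B_R$ satisfies $|\nabla u|\le\gamma_k(u)$ a.e. in $B_{R/2}$, where*

$$k=2\max\Big\{1,\ \frac1{\beta-\alpha}\int_\alpha^\beta f\Big(s,C\,\frac{\beta-\alpha}R\Big)ds\Big\},\qquad C=C(n,\vartheta,\Lambda).$$

iii) *Every local minimizer in $\mathbb R^n$ with values in $[\alpha,\beta]$ satisfies $|\nabla u|\le\gamma_k(u)$ a.e., for all $k\in(0,k^*)$. If $f(s,\cdot)$ is convex, this gives Modica's inequality*

$$|\nabla u|\,f_z(u,|\nabla u|)\le f(u,|\nabla u|)\qquad\text{a.e. in }\mathbb R^n.$$

*Proof.* We apply Theorem 9 with $k_1=k$, $k_0=k/2$ and $A=1$. Since $k_0w_{k_0}\le P_{k_0}$, both conditions in (17) follow from

$$\operatorname*{osc}_{B_R}S_{k_0}(u)\le\varepsilon k_0R.$$

As $S_{k_0}$ is Lipschitz continuous, this proves i). Letting $R\to\infty$ gives the first assertion of iii), and letting $k\to0$ in Remark 1 gives the second.

In case ii) we have $k_0\ge1$, so $\varepsilon$ depends only on $n,\vartheta,\Lambda$. Take $C=2/\varepsilon$ and $z=C(\beta-\alpha)/R$. Then

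$$\int_\alpha^\beta P_{k_0}\le\frac1z\int_\alpha^\beta\big(f(s,z)+k_0\big)ds\le\frac{2k_0(\beta-\alpha)}z=\varepsilon k_0R.\qquad\square$$

Condition (1) is unaffected by the addition of a bounded function of $s$. For convex nondecreasing integrands, it is exactly the condition under which Lipschitz regularity survives all such perturbations.

**Theorem 11.** *Let $f:\mathbb R\times[0,+\infty)\to[0,+\infty)$ satisfy* (H1) *and* (H2) *on every compact interval of values $s$.*

i) *If* (1) *holds on every compact interval, then every locally bounded local minimizer of $F$ is locally Lipschitz continuous.*

ii) *Let $f(s,\cdot)$ be convex and nondecreasing, and let* (1) *fail on some compact interval. Then there is a bounded Borel function $b\ge0$ such that the functional with integrand $f(s,z)+b(s)$ has a bounded local minimizer that is not locally Lipschitz continuous.*

*Proof.* Put $g:=f^{**}-zf^{**}_-$. This function is nonincreasing in $z$ and tends to $\lambda(s)$ as $z\to\infty$.

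(*Sufficiency*). Restrict $u$ to a ball where $\alpha\le u\le\beta$. By (1), $k^*=+\infty$. The affine function $P_k(s)z-k$ supports $f^{**}(s,\cdot)$ at $\gamma_k(s)$, so $g(s,\gamma_k(s))\ge-k$. By (1) again, each $\gamma_k$ is essentially bounded. Now apply Corollary 10 ii).

(*Necessity*). There are $K>0$ and pairwise disjoint Borel sets $E_j\subset[\alpha,\beta]$ of positive measure such that $g(s,j)\ge-K$ on $E_j$, for $j=1,2,\dots$ Let $I:=[\alpha-1,\beta+1]$. Put $z(s):=j$ on $E_j$, and $z(s):=1$ elsewhere in $I$. The function $g(s,z(s))$ is bounded on $I$; let $c\ge0$ be an upper bound for it. Define

$$b(s):=c-g(s,z(s)),\qquad P(s):=f^{**}_-(s,z(s))\ge0\qquad(s\in I),$$

and put $b:=c$, $P:=0$ outside $I$. Then

$$f(s,z)+b(s)-c\ge P(s)z,$$

with equality for $s\in I$ and $z=z(s)$. Taking $z=1$ shows that $P$ is bounded. Let $S$ be a primitive of $P$.

Let $\Gamma$ be the inverse of a primitive of $1/z(s)$ on $I$, and put $u(x):=\Gamma(x_1)$ in the corresponding open strip. Every Sobolev function $\tilde u$ satisfies

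$$f(\tilde u,|\nabla\tilde u|)+b(\tilde u)\ge c+\partial_1S(\tilde u),$$

with equality for $\tilde u=u$. The integral of the right-hand side is unchanged by compactly supported variations, so $u$ is a local minimizer. But $\Gamma'=j$ a.e. on $\Gamma^{-1}(E_j)$. These sets have positive measure and lie in a fixed compact subset of the interior of the domain of $\Gamma$. □

## 6. Existence of the minimum below the threshold

We now consider an $n$-dimensional counterpart of the two-point problem in [18]. Let $K_0,K_1\subset\mathbb R^n$ be disjoint nonempty closed sets, each a union of closed balls of radius $\varrho$. Assume that $\Omega:=\mathbb R^n\setminus(K_0\cup K_1)$ is bounded. The problem is

$$\mathrm{(P)}\qquad\text{minimize }F(u)\text{ over }u\in W^{1,1}_{\rm loc}(\mathbb R^n;[\alpha,\beta]),\quad u=\alpha\text{ a.e. on }K_0,\quad u=\beta\text{ a.e. on }K_1.$$

Hypothesis (H2) is not needed for the next result.

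**Theorem 12.** *Let $f$ satisfy* (H1), *be lower semicontinuous, and be convex and nondecreasing in $z$. Let $0<k_0<k_1<k^*$, with $\gamma_{k_1}$ essentially bounded. If*

$$\int_\alpha^\beta\frac{ds}{\gamma_{k_0}(s)}<\operatorname{dist}(K_0,K_1),\qquad\frac{n-1}\varrho\int_\alpha^\beta P_{k_1}<k_1-k_0, \tag{18}$$

*then* (P) *has a Lipschitz continuous minimizer, which satisfies $|\nabla u|\le\gamma_{k_1}(u)$ a.e.*

*Proof.* We first show that, under (18), any minimizer $u$ satisfies this bound.

*Boundary estimate.* Put $\kappa(s):=k_0+hS_{k_1}(s)$, with $h$ chosen so that $\kappa(\beta)=k_1$. By (18), $h>(n-1)/\varrho$. On $[\alpha,\beta]$ define

$$T(s):=\int_\alpha^sw_{\kappa(\sigma)}(\sigma)\,d\sigma,\qquad S(s):=\int_\alpha^sP_{\kappa(\sigma)}(\sigma)\,d\sigma.$$

For a ball $B=\overline B_\varrho(a)\subset K_1$, put

$$\psi:=T^{-1}\big((T(\beta)-\operatorname{dist}(\cdot,B))^+\big),\qquad Y:=(S(\psi)-S(u))^+,\qquad\xi:=-\frac{x-a}{|x-a|}.$$

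Since $T(\beta)\le T_{k_0}(\beta)$, we have $\psi=\alpha$ on $K_0$. So $\max\{u,\psi\}$ is admissible.

By (3), $f(u,|\nabla u|)+\kappa(u)\ge\xi\cdot\nabla S(u)$. The same relation holds with equality for $\psi$ on $\{\psi>u\}$. On that set we also have $\kappa(\psi)-\kappa(u)\ge hY$. Therefore

$$0\ge\int_{\{\psi>u\}}\big[f(u,|\nabla u|)-f(\psi,|\nabla\psi|)\big]\ge\int(hY-\xi\cdot\nabla Y)=\int\Big(h-\frac{n-1}{|x-a|}\Big)Y.$$

Since $Y=0$ on $B$, it follows that $u\ge\psi$ a.e.

Put $v:=T_{k_1}(u)$. We use $w_{k_1}\le w_{\kappa(s)}$, let $B$ vary, and argue symmetrically at $K_0$. This gives

$$T_{k_1}(\beta)-\operatorname{dist}(\cdot,K_1)\le v\le\operatorname{dist}(\cdot,K_0)\qquad\text{a.e.}$$

*Interior estimate.* Since $0\le v\le T_{k_1}(\beta)$, we deduce that

$$v^*(x)-v(y)\le\min\{\operatorname{dist}(x,K_0),\ \operatorname{dist}(y,K_1)\}$$

for all $x$ and a.e. $y$. With $v^*(y)$ in place of $v(y)$, this holds for all $y$. If the left-hand side is at least $|x-y|+\tau$, then both $x$ and $y$ have distance at least $\tau$ from $K_0\cup K_1$.

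Hence Corollary 7 applies with $D=\overline\Omega$, $\Omega_0=\Omega$ and $\Psi=0$. It shows that equality holds in (3), for $k=k_1$, $s=u$ and $z=|\nabla u|$, a.e. on $\{U>0\}$. So $|\nabla u|\le\gamma_{k_1}(u)$ there. On $\{U=0\}$ we have $|\nabla v|=|\nabla\bar v|\le1$ a.e., which is the same bound.

*Existence.* We follow the idea of Clarke's indirect method [10]. Let $\mathcal K$ be the class of admissible $u$ for which $T_{k_1}(u)$ is 1-Lipschitz. This class is equi-Lipschitz and compact for uniform convergence.

Let $\tilde u$ be admissible with $F(\tilde u)<\infty$. By the theorem of de la Vallée-Poussin, there is a strictly convex superlinear function $\theta\ge0$ with $\theta(0)=0$ and $\int_\Omega\theta(|\nabla\tilde u|)<\infty$. Put $f^\epsilon:=f+\epsilon\theta$.

Functionals with nonnegative lower semicontinuous integrands, convex in the gradient, are sequentially weakly lower semicontinuous in $W^{1,1}$ [17]. Hence problem (P) for $f^\epsilon$ has a minimizer $u_\epsilon$.

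As $\epsilon\to0$, we have $P_k^\epsilon\to P_k$ boundedly for each $k$. For $k_0<k_0'<k_1$, Lemma 1 gives

$$\int_\alpha^\beta w^\epsilon_{k_0'}\le\int_\alpha^\beta\frac{P^\epsilon_{k_0'}-P^\epsilon_{k_0}}{k_0'-k_0}\ \longrightarrow\ \int_\alpha^\beta\frac{P_{k_0'}-P_{k_0}}{k_0'-k_0}\le\int_\alpha^\beta w_{k_0}.$$

So $f^\epsilon$ satisfies (18) with $k_0'$ in place of $k_0$, if $k_0'$ is close to $k_0$ and $\epsilon$ is small. Also $\gamma^\epsilon_{k_1}\le\gamma_{k_1}$, because $\theta(z)/z$ is strictly increasing. By the first part of the proof, $u_\epsilon\in\mathcal K$. Thus

$$\min_{\mathcal K}F\le F(u_\epsilon)\le F(\tilde u)+\epsilon\int_\Omega\theta(|\nabla\tilde u|).$$

Letting $\epsilon\to0$ shows that a minimizer in $\mathcal K$ solves (P). □

*Remark 3.* The first condition in (18) is (2) with strict inequality, and the second is automatic when $n=1$. We do not claim that (18) is necessary when $n\ge2$.

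**Example 1.** Let $f(s,z)=a(s)(z-\log(1+z))+b(s)$, with $a,b\ge0$ bounded Borel functions and $\inf a>0$. This integrand has linear growth and satisfies (1) and (H2). So its bounded local minimizers are locally Lipschitz continuous. The same holds if $f$ is replaced by $z^2$ for $s$ in an arbitrary Borel set.

It also holds for $a(s)z^{p(s)}+b(s)$ with $p$ Borel and $1<\inf p\le\sup p<\infty$, which contains the functionals of [1], [15] and [21]. Finite minima of all these integrands provide nonconvex examples.

**Example 2.** Let $f(s,z)=\sqrt{1+z^2}-1+b(s)$, with $b\ge0$ bounded and Borel. Then $k^*=1-\operatorname{ess\,sup}b$. If $0<k<k^*$ and the oscillation is below the threshold of Corollary 10, we obtain

$$(1+|\nabla u|^2)^{-1/2}\ge1-k-b(u)\ge k^*-k\qquad\text{a.e. in }B_{R/2}.$$

To see that the threshold is real, take $b(s)=(1-s^2)/2$ on $[-1,1]$, so that $k^*=1/2$. The critical profile solves $(1+\Gamma'^2)^{-1/2}=\Gamma^2/2$ and behaves like $(6t)^{1/3}$ near its zero. As in the proof of Theorem 11, $u(x)=\Gamma(x_1)$ is a local minimizer, and it is not Lipschitz continuous. Yet it satisfies the chord condition with no error at the level $k^*$. So Theorem 9 yields no Lipschitz bound at the critical level.

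**Example 3.** For $f=(1+z^p)^{1/p}-1$, $p>1$, hypothesis (H2) holds, $k^*=1$, and $\gamma_k$ is a constant tending to $+\infty$ as $k\to1$. By Remark 2, a local minimizer is Lipschitz continuous near $x_0$ if and only if, for some $L$,

$$\liminf_{R\to0}\frac1R\ \operatorname*{ess\,sup}_{x,y\in B_R(x_0)}\big(|u(x)-u(y)|-L|x-y|\big)^+=0.$$

For $p>2$ this condition can fail, by [14].

**Example 4.** Let $f(s,z)=a(s)z^q+b(s)$, with $q>1$, $a,b\ge0$ bounded Borel functions, and $a>0$ a.e. Minimizers need not be Lipschitz continuous, even for $n=1$ [18, Example 5]. However $k^*=+\infty$, and Corollary 10 ii) shows that $a(u)|\nabla u|^q$ is locally bounded in every dimension.

## 7. Proofs of lemmas

*Proof of Lemma 1.* The first inequalities in i) follow by using $\gamma_{k'}$ in the infimum defining $P_k$, and $\gamma_k$ in the one defining $P_{k'}$. By (3), the left-hand side of (4) is nonnegative and is at least $(P_{k'}-P_k)z-(k'-k)$. This proves (4).

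Since $w_k>0$, the function $\Gamma_k$ is locally absolutely continuous, with $\Gamma_k'=\gamma_k(\Gamma_k)$ a.e. The map $(x,\tau)\mapsto(x,\phi(x)-\tau)$ is bi-Lipschitz. So $\Gamma_k(\phi(x)-\tau)$ is a $W^{1,1}$ function of $(x,\tau)$ for bounded $\tau$, and the chain rule holds. Fubini's theorem gives ii).

For iii), note that $1+f(s,\gamma_k)\le p_k$. By (H2) and (3),

$$f(s,t\gamma_k)+k\le2p_k+\Lambda p_k|t-1|^{1+\vartheta}-(2-t)p_k.\qquad\square$$

*Proof of Lemma 2.* Put $d:=k'-k$. For $0\le t\le1/2$, use $(1+t)\gamma_k$ in the infimum defining $P_{k'}$. By Lemma 1 and the inequality $1/(1+t)\le1-t/2$,

$$P_k+d\,w_{k'}\le P_{k'}\le P_k+\Lambda P_kt^{1+\vartheta}+d\,w_k(1-t/2).$$

Choose $t$ with $t^\vartheta=d\,w_k/(4\Lambda P_k)$. This is allowed because $d\le1$ and $w_k\le P_k$. We obtain

$$w_k-w_{k'}\ge\frac{w_k}4\Big(\frac{d\,w_k}{4\Lambda P_k}\Big)^{1/\vartheta}.$$

The assertion now follows from Hölder's inequality in the form

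$$\Big(\int w_k\Big)^{1+\vartheta}\le\Big(\int P_k\Big)\Big(\int w_k\,(w_k/P_k)^{1/\vartheta}\Big)^\vartheta.\qquad\square$$

*Proof of Lemma 3.* By the inequalities of Hölder and Sobolev,

$$W\le C_n\,|\{Y_\tau>0\}|^{1/n}\int|\nabla Y_\tau|\le C_n(-KW')^{1+1/n}.$$

So, while it is positive, the nonincreasing function $W^{1/(n+1)}$ has derivative at most $-1/(C_nK)$ a.e. □

*Proof of Lemma 4.* We may assume that $y=0$ and $s_0\ge\alpha$. Suppose that $|\{u>s_0\}\cap B_r|\le\varepsilon_1r^n$ for all $r\le r_0$.

As $k\to\infty$, $P_k/k\to0$ boundedly. Fix $k\ge1+\sup f(\cdot,0)$, possibly above $k^*$, so large that

$$\sigma(s):=\frac1k\int_{s_0}^sP_k\qquad\text{satisfies}\qquad\sigma(\beta)\le r_0/8.$$

In a fixed enumeration of the positive rationals, let $z(s)$ be the first number with $f(s,z(s))+k\le2P_k(s)z(s)$. Put $T(s):=\int_{s_0}^s1/z$ and $\Gamma:=T^{-1}$. Then $T\le2\sigma$ on $[s_0,\infty)$, and the proof of Lemma 1 ii) applies to $\Gamma$.

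We claim that, for $r\le r_0$,

$$\sigma(u)\le r/8\ \text{ a.e. in }B_r\quad\Longrightarrow\quad\sigma(u)\le r/16\ \text{ a.e. in }B_{r/2}. \tag{19}$$

For $\tau\ge0$ define, in $B_r$,

$$\psi_\tau:=\max\{\sigma^{-1}(\tau),\ \Gamma(|x|-5r/8+\tau)\},\qquad h_\tau:=\sigma(\psi_\tau),\qquad Y_\tau:=(\sigma(u)-h_\tau)^+.$$

Since $T(u)\le r/4$, the function $Y_\tau$ vanishes outside $B_{7r/8}$. Examining the two entries of the maximum, we find that, for a.e. $(x,\tau)$,

$$1\le\frac{f(\psi_\tau,|\nabla\psi_\tau|)+k}k\le2\,\partial_\tau h_\tau,\qquad|\nabla h_\tau|\le\partial_\tau h_\tau.$$

By (3), $k|\nabla\sigma(u)|\le f(u,|\nabla u|)+k$. Comparison with $\min\{u,\psi_\tau\}$ therefore gives, for a.e. $\tau$,

$$\int_{\{Y_\tau>0\}}(1+|\nabla Y_\tau|)\le5\int_{\{Y_\tau>0\}}\partial_\tau h_\tau=-5\,\frac d{d\tau}\int Y_\tau.$$

Moreover $\int Y_0\le\varepsilon_1r^{n+1}$. For small $\varepsilon_1(n)$, Lemma 3 yields $Y_{r/16}=0$. Since $h_{r/16}=r/16$ in $B_{r/2}$, this proves (19).

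Iterating (19) from $r=r_0$ gives $u^*(0)\le s_0$, a contradiction. □

*Proof of Lemma 6.* Fix $t>0$ and $y\in\Omega_0\setminus O$. Near $y$, the set $\{U\le t\}$ contains $\{v>v^*(y)-t/2\}$, because $\bar v$ is continuous and $\bar v(y)=v^*(y)$. By Lemma 4,

$$|\{U\le t\}\cap B_r(y)|>\varepsilon_1r^n\qquad\text{for some arbitrarily small }r. \tag{20}$$

Hence every point of $\Omega_0$ at which $\{U>t\}$ has density one lies in $O$. The first assertion now follows from Theorem 5. It also follows that $Y$ and $\nabla Y$ vanish a.e. on the compact set $K:=\operatorname{supp}Y\setminus O$.

On a ball $B$ as in (20), $Y$ vanishes on a fixed fraction of $B$. The Poincaré and trace inequalities give

$$\int_{\partial B}Y\,d\mathcal H^{n-1}\le C_n\int_B|\nabla Y|.$$

By Besicovitch's theorem and compactness, finitely many such open balls, of radius less than $\epsilon$ and with bounded overlap, cover $K$. Let $N$ be their union. Then

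$$|D(Y\mathbf 1_N)|(\mathbb R^n)\le C_n\int_N|\nabla Y|.$$

The function $Y-Y\mathbf 1_N$ is nonnegative and has compact support in $O$. We test the subharmonicity of $\bar v$ with its mollifications and use $|\nabla\bar v|\le1$. In the limit,

$$\int\nabla\bar v\cdot\nabla Y\le C_n\int_N|\nabla Y|.$$

As $\epsilon\to0$, the right-hand side tends to $C_n\int_K|\nabla Y|=0$. □
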